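# LIPSCHITZ MEMORIZATION OF CONTINUOUS RANDOM LABELS: MAXIMAL SURFACES AND OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many of $n$ noisy labels a Lipschitz map $\mathbb R^m\to\mathbb R^D$ can fit exactly, and what the best fitting maps look like. Norms are Euclidean, and the data have a joint density which is continuous on a convex set, vanishes outside it, and decays fast enough. The number of fitted labels is asymptotic to $c_{m,D}\,n^{m/(m+D)}$ times the value of an explicit maximal surface problem, and every limit of best fitting maps solves that problem.

We give three applications. First, when clean labels are mixed with uniformly random ones, this capacity is the sharp worst-case threshold for Lipschitz regularization with the zero-one loss to recover the clean function. Second, among $n$ pairs of independent random vectors with almost everywhere continuous, decaying densities, the largest monotone subset has size $(\kappa_m+o(1))\sqrt n$, where $\kappa_m$ does not depend on the densities. If one density is positive exactly on a convex set, this subset converges to the optimal transport plan. Third, the width of a random $k$-dimensional order satisfies a law of large numbers.

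## 1 INTRODUCTION

Deep networks can memorize random labels (Zhang et al., 2016). Oberman & Calder (2018) proposed that a Lipschitz penalty lets a model tell such labels from clean ones. They proved that the regularized models converge and conjectured that the penalty corrects dirty labels, leaving open how far the correction goes. Their motivating observation is that dirty labels reveal themselves through pairs of data points which violate the clean Lipschitz constant. This suggests the following problem.

*Problem* 1.1. [Memorizing dirty labels] Discard as few data points as possible, so that the rest have Lipschitz constant at most $L_0$, and interpolate the rest. If the labels are noisy, how many points survive? Which function is learned? How many clean labels must be hidden in the noise for the clean function to be found?

**Definition 1.2.** Let $\mathcal D_n$ consist of the first $n$ terms of an *i.i.d.* sequence $z_i=(x_i,y_i)\in\mathbb R^m\times\mathbb R^D$ with density $p$. We call $x_i$ the input and $y_i$ the label. Write $k=m+D$ and $\beta=m/k$.

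For fixed $\lambda>0$ we study the regularized problem of Oberman & Calder with the zero-one loss,

$$\min_{u:\mathbb R^m\to\mathbb R^D} J^n[u]=\frac1n\,\#\{i: u(x_i)\ne y_i\}+\lambda\max(\mathrm{Lip}(u)-L_0,0). \tag{1}$$

Dividing the labels by $L_0$, we take $L_0=1$ throughout.

Every function has expected loss one, so the usual population limit says nothing about (1). The minimizers are selected by the fine-scale randomness of the sample. Nevertheless they have a deterministic limiting problem, which is to maximize

$$\mathcal A[u]=\int_{\mathbb R^m} p(x,u(x))^{\beta}\,V(\nabla u(x))\,dx,\qquad V(A)=\sqrt{\det(I-A^{T}A)}. \tag{2}$$

Limits obtained by subadditivity usually have an unknown integrand. Here a symmetry identifies it up to one constant. The Lipschitz condition says that $|x-x'|^2-|y-y'|^2\ge0$. Lorentz transformations, which mix inputs with labels, preserve this condition, and they also preserve the Poisson process which describes the data locally.

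Our results require labels with a density, such as regression targets or soft labels, and inputs in flat space. They concern the zero-one loss, not convex losses. As in Oberman & Calder (2018), we minimize over all functions, so the results apply to networks rich enough to represent the minimizers.

### 1.1 RELATED WORK AND APPLICATIONS

For $m=D=1$, a rotation by $45^\circ$ turns Problem 1.1 into Ulam's longest increasing subsequence problem. Hammersley (1972) proved the law of large numbers using subadditivity and the symmetries of the Poisson process, and we borrow both ideas. The constant was found by Logan & Shepp (1977) and Vershik & Kerov (1977), and the limiting variational problem by Deuschel & Zeitouni (1995). See Basdevant & Gerin (2022) for Lipschitz constraints on increasing paths.

For $m=1$ and any $D$, the fitted sets are chains in a partial order, and the limit is known in essence (Bollobás & Brightwell, 1991; Bachmat, 2008; see also Calder et al., 2014). All of these results concern curves.

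Our contribution is the case of surfaces, $m\ge2$, in any codimension. To our knowledge, only orders of magnitude were known there. See Arias-Castro et al. (2005) for regular surfaces through random points, and Winkler (1985) and Brightwell (1992) for the width of random orders. Cerf & Théret (2014) obtained a variational limit for minimal cuts in first passage percolation, with an integrand which is not explicit.

For $D=1$ and constant $p$, (2) is the area of a spacelike hypersurface (Bartnik & Simon, 1982). The analogy between such hypersurfaces and antichains appears in Headrick & Hubeny (2018). Appendix B turns it into a limit theorem.

Kim et al. (2010) discovered that graphs of optimal transport maps maximize a pseudo-Riemannian volume, and our inequality (12) is the quadratic case of their calibration. The new point is that this volume counts random points.

### 1.2 RELATED WORK ON LIPSCHITZ REGULARIZATION

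For the squared loss, Wang (2026) determines the worst-case risk of least squares over a Lipschitz ball. Bubeck & Sellke (2021) bound the Lipschitz constant needed to fit noisy labels in terms of the number of parameters. These results give orders of magnitude, whereas we seek the exact capacity and the shape of the memorizing function.

### 1.3 CONSISTENT SETS AND IMPLEMENTATION

**Definition 1.3.** A set $S\subset\mathbb R^m\times\mathbb R^D$ is *$L$-consistent* if $|y-y'|\le L|x-x'|$ for all $(x,y),(x',y')\in S$. It is *consistent* if this holds with $L=1$. For a finite set $P$, let $N(P)$ be the largest size of a consistent subset of $P$.

By Kirszbraun's theorem, a set is $L$-consistent if and only if it lies on the graph of an $L$-Lipschitz map. Hence (1) has minimizers, and $N(\mathcal D_n)$ is the number of labels which a 1-Lipschitz model can memorize. For $D=1$, consistent sets are the antichains of a partial order. In that case $N$ can be computed in polynomial time by Dilworth's theorem and bipartite matching.

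## 2 MEMORIZATION AND CONVERGENCE

### 2.1 LIMITING PROBLEM

The continuum problem corresponding to (1) is

$$\max\{\mathcal A[u]\;:\;u:\mathbb R^m\to\mathbb R^D,\ \mathrm{Lip}(u)\le1\}. \tag{3}$$

The factor $V(\nabla u)\,dx$ is the volume element of the graph of $u$ in the metric $|dx|^2-|dy|^2$. Solutions of (3) are therefore weighted maximal surfaces.

**Definition 2.1.** For a 1-Lipschitz map $u$, let $\mu_u$ be the image of the measure $p(x,u(x))^\beta V(\nabla u(x))\,dx$ under $x\mapsto(x,u(x))$. For $S\subset\mathcal D_n$, let $\mu_n[S]=n^{-\beta}\sum_{z\in S}\delta_z$.

*Remark* 2.2. Let $D=1$ and $w=p^\beta$. Where $w$ and a maximizer $u$ are smooth and $|\nabla u|<1$, the first variation gives the weighted Born–Infeld equation

$$\operatorname{div}\Big(\frac{w(x,u)\,\nabla u}{\sqrt{1-|\nabla u|^2}}\Big)+\partial_yw(x,u)\sqrt{1-|\nabla u|^2}=0 .$$

For small gradients, $V(A)=1-\frac12|A|^2+O(|A|^4)$ in the Frobenius norm. Thus the noise converts a bound on the largest gradient into a Tychonoff penalty on all gradients.

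### 2.2 DENSITY ASSUMPTIONS

**Assumption 2.3** (Density). (i) The density satisfies

$$\sum_{j\in\mathbb Z^k}\ \sup_{j+[0,1]^k}p^\beta<\infty. \tag{4}$$

(ii) There is a closed convex set $K\subset\mathbb R^k$ such that $p|_K$ is continuous and $p=0$ outside $K$.

Examples are uniform distributions on convex bodies, and continuous functions on a cube observed with Gaussian noise. Condition (4) is preserved by invertible linear changes of variables.

Throughout, $C,c>0$ are constants which do not depend on $n$ and may change between occurrences.

### 2.3 CONVERGENCE RESULT

**Theorem 2.4** (Convergence result). *There is a constant $c_{m,D}\in(0,\infty)$, depending only on $m$ and $D$, with the following property. Under Assumption 2.3, the maximum in (3) is attained, and with probability one:*

*(a) $n^{-\beta}N(\mathcal D_n)\to c_{m,D}\max\mathcal A$.*

*(b) Every sequence $u_n$ of minimizers of (1) is precompact for locally uniform convergence. If a subsequence converges to $u$, then $u$ solves (3). Along that subsequence, the sets $S_n$ of fitted data points satisfy $\mu_n[S_n]\to c_{m,D}\,\mu_u$ weakly.*

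*Remark* 2.5. Call $(u_n,S_n)$ *nearly optimal* if $\limsup\mathrm{Lip}(u_n)\le1$, the set $S_n\subset\mathcal D_n$ lies on the graph of $u_n$, and $|S_n|\ge(1-o(1))N(\mathcal D_n)$. We prove (b) for all nearly optimal sequences. The solution of Ulam's problem gives $c_{1,1}=\sqrt2$. We do not know the values of the other constants.

The first consequence concerns labels which are independent of the inputs. The model memorizes a growing number of them, but it becomes flat.

**Corollary 2.6** (Randomized labels). *Let $p(x,y)=\rho(x)g(y)$, where $\rho$ is a continuous positive density on $X=[0,1]^m$ and $g$ is a continuous density on a convex body $Y$. With probability one,*

$$n^{-\beta}N(\mathcal D_n)\to c_{m,D}\,(\max g)^\beta\int_X\rho^\beta\,dx,$$

*and every limit of minimizers of (1) is constant on $X$, with value a mode of $g$.*

*Proof.* We have $V(A)\le1$, with equality only at $A=0$. Hence $\mathcal A[u]\le(\max g)^\beta\int_X\rho^\beta$, with equality exactly when $u$ is such a constant on $X$. $\square$

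For uniform data we also obtain a rate, which is proved in §A.2.

**Theorem 2.7** (Rate). *Let $p$ be uniform on $[0,1]^m\times[0,h]^D$, and put $\delta=2\beta/(3m+4)$. With probability at least $1-2\exp(-cn^{\beta-2\delta})$,*

$$\big|\,n^{-\beta}N(\mathcal D_n)-c_{m,D}\,h^{-D\beta}\big|\le Cn^{-\delta},$$

*where $C$ and $c$ depend only on $m$, $D$ and $h$.*

The proof of Theorem 2.4 rests on two lemmas, proved in §A.1. Write $p_*$ and $p^*$ for the lower and upper semicontinuous envelopes of $p$.

**Lemma 2.8.** *There is a bounded upper semicontinuous function $\sigma\ge0$ on the 1-Lipschitz linear maps, with $\sigma(0)>0$, such that for every density satisfying (4) the following hold with probability one.*

*(i) For every $L$ and all $L$-consistent sets $S_n\subset\mathcal D_n$, the measures $\mu_n[S_n]$ are tight and have bounded mass.*

*(ii) Let $\limsup\mathrm{Lip}(u_n)\le1$ and let $S_n\subset\mathcal D_n$ lie on the graph of $u_n$. Suppose that along a subsequence $u_n\to u$ locally uniformly and $\mu_n[S_n]\to\mu$ weakly. Then $\mu$ is carried by the graph of $u$, and its input marginal is at most $p^*(x,u(x))^\beta\sigma(\nabla u(x))\,dx$.*

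*(iii) We have*

$$\liminf_{n\to\infty} n^{-\beta}N(\mathcal D_n)\ge\sup_{\mathrm{Lip}(u)\le1}\int p_*(x,u)^\beta\sigma(\nabla u)\,dx.$$

**Lemma 2.9.** *The function in Lemma 2.8 is $\sigma(A)=\sigma(0)V(A)$.*

*Proof of Theorem 2.4.* Set $c_{m,D}=\sigma(0)$. By Assumption 2.3(ii), $p^*=p$ everywhere and $p_*=p$ in the interior of $K$.

Fix an interior point $z_0$ of $K$. For $0<s<1$, the map $z\mapsto z_0+s(z-z_0)$ sends $K$ into its interior. It sends a 1-Lipschitz graph to a 1-Lipschitz graph with the same gradients at corresponding points. Apply Lemma 2.8(iii) to the contracted graphs and let $s\to1$. Fatou's lemma gives

$$\liminf n^{-\beta}N(\mathcal D_n)\ge c_{m,D}\sup\mathcal A .$$

The right side is finite by Lemma 2.8(i). It is positive, as a suitable constant function shows.

Let $(u_n,S_n)$ be nearly optimal. The measures $\mu_n[S_n]$ are tight and their masses stay away from zero, so the graphs of $u_n$ meet a fixed compact set. Precompactness follows from the Arzelà–Ascoli theorem. If $u_n\to u$ and $\mu_n[S_n]\to\mu$ along a subsequence, then $\mu\le c_{m,D}\mu_u$ by Lemma 2.8(ii). Therefore

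$$c_{m,D}\sup\mathcal A\le\mu(\mathbb R^k)\le c_{m,D}\,\mathcal A[u].$$

So $u$ is a maximizer and $\mu=c_{m,D}\mu_u$. Taking for $S_n$ a largest consistent set proves (a).

It remains to check that minimizers of (1) are nearly optimal. They fit at least $N(\mathcal D_n)$ points. Since $J^n[u_n]\le1$, we have $\mathrm{Lip}(u_n)\le1+1/\lambda$, so they fit $O(n^\beta)$ points by Lemma 2.8(i). Using $J^n[u_n]\le1$ again gives $\mathrm{Lip}(u_n)\le1+O(n^{\beta-1})$. $\square$

### 2.4 A SHARP THRESHOLD FOR DIRTY LABELS

Let $X=[0,1]^m$, let $Y\subset\mathbb R^D$ be a convex body, and let the dirty data $\mathcal D_n$ be uniform on $X\times Y$. By Corollary 2.6, the memorization capacity is asymptotic to

$$\mathrm{Cap}_n=c_{m,D}\,(n/|Y|)^{\beta}.$$

Add $q_n$ clean points $(x_j',u_0(x_j'))$, where $u_0:X\to Y$ and the $x_j'$ are *i.i.d.* uniform on $X$. The learner is not told which points are clean. Let $u_n$ be any minimizers of (1) on the combined $n+q_n$ points.

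**Theorem 2.10.** *Suppose that $\mathrm{Lip}(u_0)<1$ and $q_n/\mathrm{Cap}_n\to\alpha\in(0,\infty]$. With probability one:*

*(a) If $\alpha>1$, then $u_n\to u_0$ uniformly on $X$.*

*(b) If $\alpha<1$ and $V(\nabla u_0)<1-\alpha$ almost everywhere, then every limit of $u_n$ is constant on $X$, and so differs from $u_0$.*

The proof is in §A.3. For every $\alpha<1$, a sawtooth function with slope close to one satisfies the hypothesis of (b). So $\alpha=1$ is the exact threshold for recovering all functions with $\mathrm{Lip}(u_0)<1$. At the threshold, the clean labels form a vanishing fraction of the data, of order $n^{-D/(m+D)}$.

### 2.5 MONOTONE MODELS AND OPTIMAL TRANSPORT

A set $S\subset\mathbb R^m\times\mathbb R^m$ is *monotone* if $(a-a')\cdot(b-b')\ge0$ for all $(a,b),(a',b')\in S$. For $m=1$, monotone subsets of a sample are its increasing subsequences. Their law does not depend on the marginals, because each coordinate can be reparametrized. That argument is not available for $m\ge2$, but its conclusion survives to leading order.

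For probability densities $f,g$ on $\mathbb R^m$, there is a convex function $\varphi$ whose gradient pushes $f$ forward to $g$, and $\nabla\varphi$ is unique $f$-almost everywhere (Brenier, 1991; McCann, 1995). The law of $(a,\nabla\varphi(a))$, where $a\sim f$, is the *Brenier coupling*. It is the optimal transport plan for the quadratic cost whenever second moments are finite.

**Theorem 2.11.** *Let $f$ and $g$ be densities on $\mathbb R^m$ which are continuous almost everywhere and satisfy*

$$\sum_{j\in\mathbb Z^m}\ \sup_{j+[0,1]^m}\big(\sqrt f+\sqrt g\big)<\infty.$$

*Let $M_n$ be the largest size of a monotone subset of $n$ i.i.d. pairs with density $f(a)g(b)$. With probability one:*

*(a) $M_n/\sqrt n\to\kappa_m:=2^{m/2}c_{m,m}$, whatever $f$ and $g$ are.*

*(b) Suppose also that $\{f>0\}$ agrees with an open convex set up to a null set. Then for all monotone subsets $S_n$ with $|S_n|/M_n\to1$, the uniform distribution on $S_n$ converges weakly to the Brenier coupling of $f$ and $g$.*

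The proof is in §A.4. In the setting of (b), a monotone model which memorizes as many independent labels as it can learns the optimal transport map, although no transport cost or marginal constraint appears in its objective.

## A PROOFS

### A.1 PROOFS FOR THE CONVERGENCE RESULT

For use in Appendix B, we prove Lemma 2.8 in two settings at once. In both, consistency means $\|y-y'\|_Y\le\|x-x'\|_X$ for all ordered pairs, and Lipschitz maps are defined accordingly.

- In the *Euclidean setting*, both norms are Euclidean.
- In the *scalar setting*, $D=1$ and $\|y\|_Y=\max(y,0)$. The function $\|\cdot\|_X$ is convex, positively homogeneous and positive away from zero, but need not be even. A finite consistent set extends to a 1-Lipschitz map by McShane's formula $u(x)=\min_i(y_i+\|x-x_i\|_X)$.

In both settings $\|x\|_X\ge c|x|$, and consistency implies $|y-y'|\le C|x-x'|$. The function $N$ is monotone and subadditive. We write $\Pi_t$ for a Poisson process on $\mathbb R^k$ with intensity $t$, which may be a constant or a function.

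**Lemma A.1.** *(i) For every cube $B\subset\mathbb R^k$ of side $r$ and every $t>0$, $\mathbb EN(\Pi_t\cap B)\le Ct^\beta r^m$.*

*(ii) Let $B$ be a Borel set and $Z=N(P\cap B)$, where $P$ is an i.i.d. sample or a Poisson process with finite mass on $B$. Then*

$$\log\mathbb Ee^{s(Z-\mathbb EZ)}\le s^2\,\mathbb EZ\qquad(|s|\le1). \tag{5}$$

*(iii) Under (4), for each Borel set $B$, with probability one*

$$N(\mathcal D_n\cap B)=\mathbb EN(\Pi_{np}\cap B)+o(n^\beta). \tag{6}$$

*Proof.* (i) By scaling, take $r=1$. For $t\le1$, use $\mathbb EN\le t\le t^\beta$.

Now let $t\ge1$. Any $j\ge2$ points of $[0,1]^m$ lie on a path of length at most $Cj^{1-1/m}$, obtained by visiting adjacent cells of a grid with mesh about $j^{-1/m}$. Given $j$ inputs, reveal their uniform labels along such a path. By the arithmetic-geometric mean inequality, the probability of consistency is at most

$$\prod_{\text{edges }e}(C|e|)^D\le(Cj^{-D/m})^{j-1}.$$

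Multiplying by $t^j/j!$, the expected number of consistent $j$-subsets is at most $(Ctj^{-1/\beta})^j$. This is at most $2^{-j}$ once $j$ exceeds a constant multiple of $t^\beta$.

(ii) Consistency passes to subsets, so $Z$ is a configuration function and hence self-bounding. Such functions of independent variables satisfy $\log\mathbb Ee^{s(Z-\mathbb EZ)}\le(e^s-s-1)\mathbb EZ$ for all real $s$ (Boucheron et al., 2013, §3.3 and Theorem 6.12). The Poisson case follows by binomial approximation.

(iii) Let $e_j=\mathbb EN(\mathcal D_j\cap B)$, which is nondecreasing in $j$. A random $i$-subset of $\mathcal D_j$ keeps on average a fraction $i/j$ of an optimal set, so $e_j/j$ is nonincreasing. Hence $|e_j-e_n|\le e_n|j-n|/n$. Averaging over $j\sim\mathrm{Poisson}(n)$ gives

$$|\mathbb EN(\Pi_{np}\cap B)-e_n|\le e_n/\sqrt n. \tag{7}$$

By (i), (4) and subadditivity, $e_n=O(n^\beta)$. Now (5) and the Borel–Cantelli lemma give (6). $\square$

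**Definition A.2.** For bounded open $U\subset\mathbb R^k$, let $\overline\Lambda(U)$ and $\underline\Lambda(U)$ be the upper and lower limits of $t^{-\beta}\mathbb EN(\Pi_t\cap U)$ as $t\to\infty$. For compact $F$, let

$$\Sigma(F)=\inf_{U\supset F}\overline\Lambda(U).$$

Write $Q=[-\frac12,\frac12]^m$, and let $G_u(E)$ be the graph of $u$ over $E$. Define $\sigma(A)=\Sigma(G_A(Q))$.

The three set functions are monotone, translation invariant, and homogeneous of degree $m$ under dilations. Moreover $\Sigma$ is subadditive, and $\Sigma(F)\le C(\operatorname{diam}F)^m$ by Lemma A.1(i).

If compact sets $F_j$ eventually lie in each neighbourhood of $F$, then $\limsup\Sigma(F_j)\le\Sigma(F)$. So $\sigma$ is bounded and upper semicontinuous.

To see that $\sigma(0)>0$, place cubes of side $r=t^{-1/k}$ along $Q\times\{0\}$ at spacing $Cr$. Each is occupied with probability $1-1/e$. For large $C$, choosing one point from each occupied cube gives a consistent set.

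*Proof of Lemma 2.8(i).* Rescaling the labels reduces each integer $L$ to the case $L=1$. Apply (6) to $\mathbb R^k$ and to the complements of the cubes $[-j,j]^k$. By Lemma A.1(i), the upper limit of the mass outside such a cube is at most $C$ times a tail of the series (4). $\square$

*Proof of Lemma 2.8(ii).* We use the blow-up method of Fonseca & Müller (1992). Work on the event that (6) holds for all finite unions of open boxes with rational corners. Locally uniform convergence shows that $\mu$ is carried by the graph of $u$.

Suppose first that the sets $S_n$ are consistent. Let $F$ be compact and let $U\supset F$ be bounded and open. Choose a union $B$ of rational boxes with $F\subset B\subset U$. Then

$$\mu(F)\le\liminf\mu_n[S_n](B)\le(\sup_Up)^\beta\,\overline\Lambda(U).$$

Shrinking $U$ gives $\mu(F)\le(\max_Fp^*)^\beta\,\Sigma(F)$.

Take $F=G_u(x+rQ)$. The input marginal of $\mu$ gives mass at most $Cr^m$ to $x+rQ$, so it has a density. If $u$ is differentiable at $x$, then $r^{-1}(F-(x,u(x)))$ converges to $G_{\nabla u(x)}(Q)$ as $r\to0$. By Lebesgue's differentiation theorem, the density is at most $p^*(x,u(x))^\beta\sigma(\nabla u(x))$.

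In general, apply this to the data $(x_i,\theta y_i)$ and the maps $\theta u_n$, for rational $\theta<1$. It bounds the density by $\theta^{-D\beta}p^*(x,u)^\beta\sigma(\theta\nabla u)$. Let $\theta\to1$ and use the upper semicontinuity of $\sigma$. $\square$

*Proof of Lemma 2.8(iii).* Fix $\theta,\epsilon\in(0,1)$. The triangle inequality gives the following *separation property*, for some $c_0>0$. Suppose $z_0,z_0'$ lie on a $\theta$-Lipschitz graph and their inputs are at distance $d>0$. If

$$|z-z_0|+|z'-z_0'|\le c_0(1-\theta)d,$$

then $z$ and $z'$ are distinct and consistent. Put $\eta=c_0(1-\theta)\epsilon/4$.

*Step 1: linear maps.* We claim that for every 1-Lipschitz linear map $A$ and every bounded open $U\supset G_{\theta A}(Q)$,

$$\underline\Lambda(U)\ge\sigma(\theta A)\ge\theta^{D\beta}\sigma(A).$$

The map $(x,y)\mapsto(x,\theta y)$ sends consistent sets to consistent sets and multiplies the intensity by $\theta^{-D}$. This gives the second inequality.

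For the first, let $W$ be the open $\eta$-neighbourhood of $G_{\theta A}(Q)$. Choose $s$ with $\mathbb EN(\Pi_s\cap W)\ge(\sigma(\theta A)-\epsilon)s^\beta$. For large $t$, put $r=(s/t)^{1/k}$ and consider the sets

$$(x,\theta Ax)+rW,\qquad x\in r(1+\epsilon)\mathbb Z^m\cap Q.$$

They lie in $U$, and their number is $(1+o(1))(1+\epsilon)^{-m}(t/s)^\beta$. By scaling, the largest consistent subset of $\Pi_t$ in each of them has expected size $\mathbb EN(\Pi_s\cap W)$. By the separation property, these subsets are disjoint and their union is consistent. Thus $\underline\Lambda(U)\ge(1+\epsilon)^{-m}(\sigma(\theta A)-\epsilon)$. Since $\epsilon$ was arbitrary, the claim follows.

*Step 2: general maps.* Let $u$ be 1-Lipschitz, let $B\subset\mathbb R^m$ be an open ball, and set

$$w(x)=p_*(x,\theta u(x))^\beta\sigma(\nabla u(x)).$$

Let $\ell_x$ be the affine tangent map of $\theta u$ at $x$. For almost every $x\in B$ and all small $r$, the cube $E=x+r(1+\epsilon)Q$ lies in $B$ and has two properties.

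1. By differentiability, $|\theta u-\ell_x|\le\eta r$ on $E$.
2. By the definition of $p_*$ and Lebesgue's theorem, there is $\pi\ge0$ such that $p\ge\pi$ near $G_{\ell_x}(x+rQ)$ and $\pi^\beta\sigma(\nabla u(x))|E|\ge\int_Ew-\epsilon|E|$.

Vitali's covering theorem gives finitely many disjoint such cubes, with parameters $x_j,r_j,\pi_j$, which cover $B$ up to measure $\epsilon$. Let $U_j$ be a neighbourhood of $G_{\ell_{x_j}}(x_j+r_jQ)$ of radius at most $\eta r_j$ on which $p\ge\pi_j$.

Points of $U_j$ are within $2\eta r_j$ of $G_{\theta u}(x_j+r_jQ)$. The inner cubes with indices $i\ne j$ are at distance at least $\epsilon(r_i+r_j)/2$. By the separation property, points in different sets $U_j$ are distinct and consistent. So (6) and Step 1 give

$$\liminf n^{-\beta}N(\mathcal D_n)\ge\theta^{D\beta}\sum_j\pi_j^\beta r_j^m\sigma(\nabla u(x_j))\ge\frac{\theta^{D\beta}}{(1+\epsilon)^m}\Big(\int_Bw-C_B\,\epsilon\Big).$$

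Only the instance of (6) for the whole space was used, so the exceptional event does not depend on $u$. Let $\epsilon\to0$, then $B\uparrow\mathbb R^m$, and finally $\theta\to1$ using Fatou's lemma. $\square$

**Lemma A.3.** *Let $\Phi$ be a linear map of $\mathbb R^k$ with $|\det\Phi|=1$, such that $\Phi$ and $\Phi^{-1}$ preserve consistency. Let $A,A'$ be 1-Lipschitz linear maps, and suppose that $\Phi(x,Ax)=(Mx,A'Mx)$ for all $x$. Then $\sigma(A)=|\det M|\,\sigma(A')$.*

*Proof.* The map $\Phi$ preserves $N$ and the law of $\Pi_t$, so it preserves $\Sigma$. Hence $\sigma(A)=\Sigma(G_{A'}(MQ))$. Cover $MQ$ by small cubes. Subadditivity and homogeneity give $\sigma(A)\le|\det M|\,\sigma(A')$. The reverse inequality follows by using $\Phi^{-1}$. $\square$

*Proof of Lemma 2.9.* We are now in the Euclidean setting. Orthogonal maps of the inputs and of the labels satisfy the hypotheses of Lemma A.3. So we may assume that $A$ is diagonal, with entries $s_i\in[0,1]$. For $|\tau|<1$, the map

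$$(x_i,y_i)\mapsto\frac{(x_i-\tau y_i,\ y_i-\tau x_i)}{\sqrt{1-\tau^2}},$$

acting on the $i$-th pair of coordinates, preserves both volume and $|x|^2-|y|^2$.

If $s_i<1$, the choice $\tau=s_i$ sends $(x_i,s_ix_i)$ to $(\sqrt{1-s_i^2}\,x_i,0)$. If all $s_i<1$, we therefore obtain

$$\sigma(A)=\sigma(0)\prod_i\sqrt{1-s_i^2}=\sigma(0)V(A).$$

If some $s_i=1$, the choice $\tau=3/5$ sends $(x_i,x_i)$ to $(x_i/2,x_i/2)$. Then $\sigma(A)=\sigma(A)/2$, so $\sigma(A)=0=V(A)$. $\square$

### A.2 PROOF OF THE RATE

Put $\gamma=2m/(3m+4)$ and

$$\psi_h(R)=R^{-m}\,\mathbb EN\big(\Pi_1\cap([0,R]^m\times[0,hR]^D)\big).$$

By Lemma A.1(i), $\psi_h$ is bounded for each $h$. If $Z_1,\dots,Z_q$ satisfy (5) and have means at most $CR^m$, then Jensen's inequality gives

$$\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+CsR^m+s^{-1}\log q\qquad(0<s\le1). \tag{8}$$

The difficulty is that optimal surfaces in neighbouring boxes need not match. We select one deterministic shape which is nearly optimal and reflect it across the faces of the box. Reflection was used for paths by Alexander (1993).

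**Lemma A.4.** *For each $h$ there is $C$ such that for all large $R$ and all integers $j\ge1$, with $R'=R+CR^{1-\gamma}$,*

$$\mathbb EN\big(\Pi_1\cap([0,jR']^m\times[0,hR]^D)\big)\ge(jR)^m\big(\psi_h(R)-CR^{-\gamma}\big). \tag{9}$$

*Proof.* Let $\ell=R^{2\gamma/m}$. The 1-Lipschitz maps $[0,R]^m\to[0,hR]^D$ have an $\ell$-net in the uniform norm with at most $\exp(C(R/\ell)^m)$ elements (Kolmogorov & Tikhomirov, 1959). Every consistent subset of the box therefore lies in one of the tubes

$$T_v=\{(x,y)\in[0,R]^m\times[0,hR]^D:|y-v(x)|\le\ell\},$$

where $v$ is in the net. By (8) with $s=R^{-\gamma}$, some deterministic $v$ satisfies

$$\mathbb EN(\Pi_1\cap T_v)\ge R^m(\psi_h(R)-CR^{-\gamma}).$$

Set $\theta=1-R^{-\gamma}$ and $w=2\ell/\sqrt{1-\theta^2}$. The choice of $\gamma$ gives $w\le2R^{1-\gamma}$.

Arrange $j^m$ cubes of side $R$ in a grid, with gaps of width $w$. Define a folding map $F$ into $[0,R]^m$ coordinatewise. It has slopes alternately $+1$ and $-1$ on the intervals of length $R$, and it is constant on the gaps. Then $F$ is an isometry on each cube, and for points of different cubes

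$$|x-x'|^2\ge|F(x)-F(x')|^2+w^2.$$

Over each cube, choose a largest consistent set of Poisson points with $(F(x),y)\in T_v$. Its expected size is $\mathbb EN(\Pi_1\cap T_v)$. For points chosen over different cubes, put $d=|F(x)-F(x')|$. By the Cauchy–Schwarz inequality,

$$\theta|y-y'|\le\theta d+2\ell=\theta d+\sqrt{1-\theta^2}\,w\le\sqrt{d^2+w^2}\le|x-x'|.$$

So the volume preserving map $(x,y)\mapsto\theta^{-D/k}(x,\theta y)$ sends the union of the chosen sets to a consistent set. This set lies in the box in (9). $\square$

*Proof of Theorem 2.7.* As $j\to\infty$, the left side of (9) is at most $(\sigma(0)+o(1))(jR')^m$, by the definition of $\sigma(0)$. Hence $\psi_h(R)\le c_{m,D}+CR^{-\gamma}$.

For the lower bound, first take $h_0=1+\sqrt m$. Split the box defining $\psi_{h_0}(2R)$ into $2^m$ columns over cubes of side $R$. Within a column, the labels of a consistent set have diameter at most $\sqrt m\,R$. They therefore lie in one of boundedly many cubes $Ri+[0,h_0R]^D$ with $i\in\mathbb Z^D$. By (8) with $s=R^{-m/2}$,

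$$\psi_{h_0}(2R)\le\psi_{h_0}(R)+CR^{-m/2}.$$

By Corollary 2.6 and (6), $\psi_{h_0}(R)\to c_{m,D}$. Iterating gives $\psi_{h_0}(R)\ge c_{m,D}-CR^{-m/2}$.

For general $h$, fix an integer $j\ge h_0/h$. Given a large $R_1$, choose $R$ with $jR'=R_1$ in Lemma A.4 for $h_0$. Since $h_0R\le hR_1$ and $\gamma<m/2$, (9) gives $\psi_h(R_1)\ge c_{m,D}-CR_1^{-\gamma}$.

Thus $|\psi_h(R)-c_{m,D}|\le CR^{-\gamma}$. Take $R^kh^D=n$, and note that $\gamma/k=\delta<1/2$. By (7), $\mathbb EN(\mathcal D_n)$ satisfies the stated estimate. The probability bound follows from (5) with $s=\pm cn^{-\delta}$. $\square$

### A.3 PROOFS FOR DIRTY LABELS

*Proof of Theorem 2.10.* Work on the event that Lemma 2.8 holds for the dirty data and the empirical measures of the clean inputs converge weakly to Lebesgue measure on $X$.

As before, $\mathrm{Lip}(u_n)\le1+1/\lambda$, so $u_n$ fits $O(n^\beta)$ dirty points. Compare $u_n$ with a 1-Lipschitz extension of $u_0$. This shows that $u_n$ fits at least $q_n$ points in total, misses $O(n^\beta)$ clean points, and has $\mathrm{Lip}(u_n)\le1+o(1)$. In particular, the sequence is precompact.

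Let $u_n\to u$ along a subsequence, and set

$$e=|u-u_0|,\qquad U=\{x\in X:e(x)>0\}.$$

If $U$ is nonempty, then $u_n$ misses a positive fraction of the clean points. This is impossible when $\alpha=\infty$, so we may assume $\alpha<\infty$.

Let $S_n$ be the set of all fitted points. Pass to a further subsequence along which $\mathrm{Cap}_n^{-1}\sum_{(x,y)\in S_n}\delta_x$ converges weakly to a measure $\omega$. The dirty points contribute at most $V(\nabla u)\,dx$, by Lemmas 2.8 and 2.9. The clean points contribute at most $\alpha\,dx$, and nothing on $U$. Hence

$$\omega\le\big(V(\nabla u)+\alpha\mathbf 1_{X\setminus U}\big)\,dx\quad\text{on }X. \tag{10}$$

(a) Suppose that $U$ is nonempty. Since $\alpha>1$, there is $\epsilon>0$ with $\alpha|\{e>\epsilon\}|>|U|$. Put $\theta=\mathrm{Lip}(u_0)$, and choose $\eta\in(0,\epsilon)$ with $4\eta\le(1-\theta)(\epsilon-\eta)$.

Delete from $S_n$ all points over the closed set $\{e\ge\eta\}$, and insert all clean points over $\{e>\epsilon\}$. By (10), we delete at most $(|U|+o(1))\mathrm{Cap}_n$ points. We insert at least $(\alpha|\{e>\epsilon\}|-o(1))\mathrm{Cap}_n$ points. So the new set is larger for large $n$.

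Let $(x,y)$ be a retained point and $(x',y')$ an inserted point. Since $e$ is 2-Lipschitz, $|x-x'|\ge(\epsilon-\eta)/2$. For large $n$ we also have $|y-u_0(x)|\le2\eta$. Therefore

$$|y-y'|\le2\eta+\theta|x-x'|\le|x-x'|.$$

The new set is thus $\max(\mathrm{Lip}(u_n),1)$-consistent. Its Kirszbraun extension has a smaller loss than $u_n$ and no larger penalty, which is a contradiction. So every limit equals $u_0$ on $X$.

(b) Since $|S_n|\ge N(\mathcal D_n)$, we have $\omega(X)\ge1$. Almost everywhere on $X\setminus U$ we have $\nabla u=\nabla u_0$, so the density in (10) is strictly less than one there. On $U$ it is at most one. It follows that $|X\setminus U|=0$ and $V(\nabla u)=1$ almost everywhere on $X$. So $u$ is constant on $X$. $\square$

### A.4 PROOFS FOR OPTIMAL TRANSPORT

*Proof of Theorem 2.11.* Following Minty (1962), put $x=(a+b)/\sqrt2$ and $y=(a-b)/\sqrt2$. Then $|x|^2-|y|^2=2a\cdot b$, so monotone sets become consistent sets. We have $D=m$ and $\beta=1/2$, and the density $p(x,y)=f(a)g(b)$ satisfies (4).

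*Step 1: an upper bound for $\mathcal A$.* For a 1-Lipschitz map $u$, define

$$a(x)=\frac{x+u(x)}{\sqrt2},\qquad b(x)=\frac{x-u(x)}{\sqrt2}.$$

Both maps are Lipschitz and monotone on $\mathbb R^m$. So their Jacobian determinants are nonnegative and their fibres are convex. By the area formula, almost every fibre is countable, and hence has at most one point. Thus, for Borel $\phi\ge0$,

$$\int\phi(a(x))\det\nabla a(x)\,dx=\int_{a(\mathbb R^m)}\phi, \tag{11}$$

and likewise for $b$. In particular, the functions

$$w_f=f(a)\det\nabla a,\qquad w_g=g(b)\det\nabla b$$

have integrals at most one.

With $A=\nabla u$, we have $2\nabla a^T\nabla b=(I-A^TA)+(A^T-A)$. If $S$ is positive definite and $W$ is antisymmetric, then $\det(S+W)\ge\det S$, with equality only for $W=0$. Indeed, the nonzero eigenvalues of $S^{-1/2}WS^{-1/2}$ come in imaginary conjugate pairs. Hence

$$V(A)^2\le2^m\det\nabla a\,\det\nabla b. \tag{12}$$

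Equality holds if $A$ is symmetric. When the right side is positive, it holds only then. By (12) and the Cauchy–Schwarz inequality,

$$\mathcal A[u]\le2^{m/2}\int\sqrt{w_fw_g}\,dx\le2^{m/2}. \tag{13}$$

By (11) and (12), at almost every $x$ with $V(\nabla u(x))>0$, the points $a(x)$ and $b(x)$ are continuity points of $f$ and $g$. So $p_*$ and $p^*$ may be replaced by $p$ in Lemma 2.8. This was the only purpose of Assumption 2.3(ii), so Theorem 2.4 and Remark 2.5 apply.

*Step 2: the bound is attained.* Let $\varphi$ be a lower semicontinuous Brenier potential. By Minty's theorem, the graph of $\partial\varphi$ is $\{(a(x),b(x)):x\in\mathbb R^m\}$ for a 1-Lipschitz map $u$. Here $a(x)=\operatorname{prox}_\varphi(\sqrt2\,x)$ is the gradient of a convex function, so $\nabla u$ is symmetric almost everywhere.

The Brenier coupling is the image under $(a,b)$ of a probability measure $\omega$ on $\mathbb R^m$. In particular, $f$ is carried by $a(\mathbb R^m)$. By (11), both $\omega$ and $w_f\,dx$ are pushed forward to $f$ by $a$. Since $a$ is injective outside the preimage of a null set, $\omega=w_f\,dx$. In the same way, $\omega=w_g\,dx$. So equality holds throughout (13), and (a) follows from Theorem 2.4.

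*Step 3: identification of maximizers.* Let $\{f>0\}$ agree almost everywhere with the open convex set $\Omega$, and let $u$ be any maximizer. Equality in (13) forces $w_f=w_g=:w$ and $\int w=1$. It also forces $\nabla u$ to be symmetric almost everywhere on $\{w>0\}$.

In the coordinates $(a,b)$, the measure $2^{-m/2}\mu_u$ is therefore the image of $w\,dx$. By (11), it is a coupling of $f$ and $g$. It is carried by the graph $\{(a(x),b(x))\}$ of an operator $T$, which is maximal monotone by Minty's theorem.

We use the following facts (Alberti & Ambrosio, 1999; Alberti, 1993). They hold for any maximal monotone operator $T$, on the interior of the convex hull of its domain.

- $T$ is single valued and differentiable almost everywhere, and is locally of bounded variation.
- Its distributional derivative $DT$ satisfies $\xi\cdot DT\,\xi\ge0$ for all $\xi$.
- The absolutely continuous part of $DT$ has the pointwise derivative as its density.
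- The singular part of $DT$ has a density of rank one with respect to its total variation.

The domain of our $T$ contains almost every point of $\Omega$, so these facts apply on $\Omega$. Differentiating $b(x)\in T(a(x))$ gives $\nabla T=(I-\nabla u)(I+\nabla u)^{-1}$ at $a(x)$, for $w\,dx$-almost every $x$. Since $f>0$ almost everywhere on $\Omega$, the matrix $\nabla T$ is symmetric almost everywhere on $\Omega$.

A rank one matrix $v\otimes v'$ with $(v\cdot\xi)(v'\cdot\xi)\ge0$ for all $\xi$ has $v$ parallel to $v'$. So the singular part of $DT$ is symmetric too.

Thus $T$ is curl free on the convex set $\Omega$, and it is the gradient of a function, which is convex because $T$ is monotone. This gradient pushes $f$ forward to $g$. By McCann's uniqueness theorem, $2^{-m/2}\mu_u$ is the Brenier coupling. This holds for every maximizer, so Theorem 2.4(b) and Remark 2.5 give (b). $\square$

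## B THE WIDTH OF RANDOM ORDERS

The *width* of a finite partial order is the largest size of an antichain. For $D=1$, consistent sets are the antichains of the causal order $y-y'>|x-x'|$ on Minkowski space. So, by Theorem 2.4, the width of $n$ uniform points in a convex body $K\subset\mathbb R^{m+1}$ is almost surely asymptotic to

$$c_{m,1}\Big(\frac n{|K|}\Big)^{m/(m+1)}\max_{\mathrm{Lip}(u)\le1}\int_{\{x:\,(x,u(x))\in K\}}\sqrt{1-|\nabla u|^2}\,dx .$$

The width therefore measures the volume of the largest spacelike slice of $K$. The same method applies to the random orders of Winkler (1985).

**Theorem B.1.** *Let $k\ge2$, and let $W_n$ be the width of $n$ independent uniform points of $[0,1]^k$ in the coordinatewise order. There is $c_k'\in(0,\infty)$ such that, with probability one,*

$$\frac{W_n}{n^{1-1/k}}\longrightarrow c_k'\,\max_\Gamma\int_{\Gamma\cap[0,1]^k}(\nu_1\cdots\nu_k)^{1/k}\,d\mathcal H^{k-1}\in(0,\infty).$$

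*The maximum is over Lipschitz graphs $\Gamma$ above the hyperplane $\{z_1+\dots+z_k=0\}$ whose upward unit normal $\nu$ has nonnegative coordinates almost everywhere.*

*Proof.* Write $z=x+y(1,\dots,1)/\sqrt k$ with $\sum_ix_i=0$. All coordinates of $z-z'$ are positive if and only if $y-y'>\|x-x'\|_X$, where $\|x\|_X=\sqrt k\max_i(-x_i)$. Almost surely no two sample points share a coordinate. So the antichains are the consistent sets in the scalar setting of §A.1, and the 1-Lipschitz graphs are the surfaces $\Gamma$ in the statement.

The proof of Theorem 2.4(a), with $\sigma$ in place of $c_{m,D}V$, gives the positive finite limit $\max_u\int p(x,u)^\beta\sigma(\nabla u)\,dx$. It remains to identify $\sigma$.

Write $\sigma(A)=\tilde\sigma(\nu)\sqrt{1+|A|^2}$, where $\nu$ is the upward unit normal to the graph of $A$, and extend $\tilde\sigma$ to be homogeneous of degree one. A positive diagonal matrix $\Phi$ with determinant one preserves the order. It sends a flat piece with area vector $\nu$ to one with area vector $\Phi^{-1}\nu$. By Lemma A.3, $\tilde\sigma(\nu)=\tilde\sigma(\Phi^{-1}\nu)$.

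If all $\nu_i>0$, choose $\Phi$ so that $\Phi^{-1}\nu$ has equal coordinates. This gives $\tilde\sigma(\nu)=c_k'(\nu_1\cdots\nu_k)^{1/k}$ with $c_k'=\tilde\sigma(1,\dots,1)>0$. If some $\nu_i=0$, choose $\Phi$ with $\Phi^{-1}\nu=\nu/2$, which gives $\tilde\sigma(\nu)=0$. $\square$
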